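\documentclass{amsart}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{assump}[theor]{Assumption}
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{defi}[theor]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theor]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmp}{\mathrm{p}}
\newcommand{\hp}{\widehat{\rmp}(0)}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\Ksg}{\mathrm{K}_{\mathrm{sg}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1.}\ }

\title{Cluster Extraction in Metric Measure Spaces in One Round}
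\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Jiradilok, and Mossel recently showed that noisy pairwise observations
of points sampled from a metric measure space suffice to find a large cluster
of small radius around every point, under a lower bound on the mass of balls.
We give a short, self-contained proof of their theorem, with the same
hypotheses and including the running time. A single bipartite search replaces
their two-round bootstrap, and its analysis rests on the triangle inequality
for a truncated metric. The proof also bounds the number of distinct clusters
by $2/\phi(r)$, where $\phi(r)$ is the lower bound on the mass of an $r$-ball.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Noisy observations of a latent metric.}
Hidden points $X_1,\dots,X_n$ are drawn independently from a metric
probability space $(M,\rmd,\mu)$. Each pair $u\ne v$ carries a subgaussian
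measurement with mean $\rmp(\rmd(X_u,X_v))$, where the \emph{link} $\rmp$ is an
unknown non-increasing function. The measurement is kept with probability
$\sfs$ and is replaced by zero otherwise. From the resulting weights $Z_{u,v}$
we wish to find, for each vertex $v$, many vertices whose hidden points are
within $O(r)$ of $X_v$.

\step{Two assumptions}
Every ball of small radius $r$ has mass at least $\phi(r)$, and $\rmp$ is
bi-Lipschitz on a window $[0,r_\rmp]$. Beyond the window the link is only
bounded and monotone, so it may be flat or may jump.

\subsection*{Examples}
Soft random geometric graphs on a compact $d$-dimensional manifold fit the
model with $\phi(r)\asymp r^d$. So do distances with additive noise, after a
change of sign. A finite space of equidistant points gives a stochastic block
model, and then $\phi(r)$ is the mass of the lightest block for small $r$.
Further examples are described in \cite{HJM}.

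\subsection*{Results}
We give a new proof of the main theorem of Huang, Jiradilok, and Mossel
\cite[Theorem~9.4]{HJM}, in a slightly stronger form.

\begin{theor}[Informal version of Theorem~\ref{thm:main}]
Let $0<\sqrt r\le c\min\{1,r_\mu,r_\rmp\}$, where $r_\mu$ is the scale up to
which the mass bound holds, and let $\sfs n\phi(r)r^2\ge C\log n$. With
probability at least $1-10/n$ one can estimate $\rmp(0)$ to within $Cr$ and
find, for all vertices $v$, sets $U_v$ with
\[
v\in U_v,\qquad \{X_u:u\in U_v\}\subseteq B(X_v,Cr),\qquad
|U_v|\ge\tfrac16\phi(r)n .
\]
At most $2/\phi(r)$ of these sets are distinct, and the time used is at most
\begin{equation}\label{eq:time}
\exp\Bigl(\frac{C\log^2(e/\phi(r))}{\sfs r^2}\Bigr)\,n^{3/4}
+\frac{Cn\log n}{\sfs\,\phi(r)\,r^2}.
\end{equation}
The constants $c,C$ depend only on the bi-Lipschitz constants of the link, its
maximum modulus, and the subgaussian constant.
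\end{theor}

For fixed $r$ and $\sfs$ the time is $O(n\log n)$. Remark~\ref{rem:compare}
checks that every clause of the original theorem follows. The paper \cite{HJM}
also converts clusters into distance estimates and proves a lower bound
matching the sample-size condition. Those arguments are separate from the
theorem, and we do not revisit them.

\subsection*{Related work}
The only earlier proof known to us is that of \cite{HJM}, and we keep its
general plan: search exhaustively for dense sets, estimate $\rmp(0)$ from the
densest one, thin the sets to a maximal separated family, and threshold their
averages against fresh vertices. Clusters were used earlier to recover
distances on manifolds \cite{HJM24,HJM25,HJM26} and on geodesic spaces
\cite{FMR}, by polynomial-time algorithms that rely on this additional
geometry. For exhaustive search in block models with many blocks, see Chen and
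Xu \cite{CX}.

Several other devices are borrowed. Enumerating subsets of a small sample, and
letting each subset classify a larger set, is the exhaustive sampling method of
\cite{AKK,GGR}; it is applied to bicliques in \cite{MRS}. Choosing a maximal
family with no common neighbors comes from the work of Hochbaum and Shmoys on
center problems \cite{HS}. Exchanging two halves of the vertex set is common in
community recovery \cite{LZ}. The triangle inequality for average distances
between sets is folklore in metric clustering; see \cite{FLL} for a recent use.

\subsection*{Proof ideas}
In \cite{HJM}, a set whose internal average is within $r$ of $\rmp(0)$ is shown
by Markov's inequality to lie in a ball of radius $O(\sqrt r)$, apart from an
$O(\sqrt r)$ fraction of its points. To recover the lost square root, a
three-block procedure is developed in two versions. The first is run at scale
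$\sqrt r$ and builds an oracle certifying that pairs lie in the window. The
second uses this oracle at scale $r$. The two ingredients below prevent the
loss, so that the oracle, the two versions, and the second round all become
unnecessary.

\subsubsection*{Ingredient 1: a truncated metric}
The deficit $g=\rmp(0)-\rmp(\rmd)$ is at least
$\delta=\ell_\rmp\min\{\rmd,r_\rmp\}$, where $\ell_\rmp$ is the lower Lipschitz
constant. This inequality appears in the proof of \cite[Lemma~4.3]{HJM}. We use
the further fact that $\delta$ is a metric. If two points each have average
deficit $O(r)$ to a set, they are therefore within $O(r)$ of each other, whatever
the set may be.

\subsubsection*{Ingredient 2: a bipartite search}
We look for a small set $S$ and a larger set $T$ such that \emph{every} vertex
of $T$ has observed deficit $O(r)$ to $S$. A vertex can then enter $T$ from far
away only through a large error in its own average. These errors are $O(r)$ in
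a truncated mean-square sense, simultaneously for all pairs $(S,T)$. Hence only
an $O(r)$ fraction of $T$ has error above $\sqrt r$. This fraction contributes
$O(r)$ to any link average, and the rest of $T$ lies inside the window.

\subsubsection*{Algorithm outline}
We use disjoint vertex blocks $V_1,V_2,V_3$.
\begin{enumerate}
\item For each small $S\subseteq V_1$, let $T_S$ consist of the vertices of
$V_2$ with the highest averages to $S$. Keep $S$ if the lowest of these
averages is nearly as large as possible (Section~\ref{sec:search}).
\item Greedily reduce the kept sets to at most $1/\phi(r)$
(Section~\ref{sec:net}).
\item For each remaining $S$, output the vertices of $V_3$ with a high average
to $T_S$ (Section~\ref{sec:extraction}).
\end{enumerate}
The block $V_3$ is half of the vertex set, and the other half is treated
symmetrically.

\subsection*{Open questions}
\begin{enumerate}
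\item The search is still exponential in $1/(\sfs r^2)$. Is there a
statistical-computational gap, as asked in \cite{HJM}?
\item Can $\sqrt r\le cr_\rmp$ be relaxed to $r\le cr_\rmp$ with constants that
remain independent of $r_\rmp$?
\end{enumerate}

\section{Observation model and assumptions}\label{sec:model}

We work in the setting of \cite[Section~2]{HJM}. Let $(M,\rmd)$ be a metric
space with a Borel probability measure $\mu$ of full support. Balls $B(x,t)$
are open, and logarithms are natural.

\begin{assump}[Lower mass bound]\label{as:mass}
There are $r_\mu>0$ and $\phi:(0,r_\mu]\to[0,1]$ such that
$\mu(B(x,t))\ge\phi(t)$ for all $x\in M$ and $0<t\le r_\mu$.
\end{assump}

\begin{assump}[Link]\label{as:link}
The function $\rmp:[0,\infty)\to\mathbb R$ is non-increasing, and
$|\rmp|\le M_\rmp$ on $[0,\operatorname{diam}M]$. There are
$\ell_\rmp,L_\rmp,r_\rmp>0$ such that
\[
\ell_\rmp|a-b|\le|\rmp(a)-\rmp(b)|\le L_\rmp|a-b|
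\qquad(a,b\in[0,r_\rmp]).
\]
\end{assump}

\begin{defi}[Observations]\label{def:model}
Let $\bfV$ be a set of $n\ge2$ vertices, let $X=(X_v)_{v\in\bfV}$ be i.i.d.\
with law $\mu$, and let $\sfs\in(0,1]$. For each unordered pair of distinct
vertices we observe $Z_{u,v}=B_{u,v}\widetilde Z_{u,v}$. Given $X$, all the
variables $B_{u,v}$ and $\widetilde Z_{u,v}$ are independent, $B_{u,v}$ is
Bernoulli$(\sfs)$, and
\[
\E\bigl[e^{\lambda\widetilde Z_{u,v}}\mid X\bigr]
\le\exp\bigl(\lambda\,\rmp(\rmd(X_u,X_v))+\Ksg^2\lambda^2/2\bigr)
\qquad(\lambda\in\mathbb R).
\]
\end{defi}

Besides the weights, the procedure uses only
$r,\phi(r),\sfs$ and the constants $\ell_\rmp,L_\rmp,M_\rmp,\Ksg$. Reading a
weight or performing an arithmetic operation takes unit time. The output is a
list of sets, with a pointer from each vertex $v$ to its set $U_v$.

\section{Averages, events, and concentration}\label{sec:events}

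This section fixes the parameters and states the two probability estimates
that we need. Both are proved in Appendix~\ref{app:prob}.

\subsection{Scales and blocks}
Given $r>0$, put
\[
\varphi:=\phi(r),\qquad \rho:=3L_\rmp r,\qquad
K:=\max\{L_\rmp/\ell_\rmp,\,2M_\rmp\}\ge1,\qquad
\sigma:=\exp(M_\rmp+\Ksg^2/2)\ge1,
\]
\[
h:=\Bigl\lceil\frac{72\sigma}{\sfs\rho^2}\Bigr\rceil,\qquad
k:=h\lceil\log(e/\varphi)\rceil,\qquad m:=h\lceil\log n\rceil .
\]
We assume throughout that
\begin{equation}\label{eq:standing}
r\le\min\{1,r_\mu\},\qquad
230K^2\sqrt\rho<\min\{1,\ell_\rmp r_\rmp\},\qquad
\varphi n\ge102\,m .
\end{equation}
These conditions will follow from the hypotheses of Theorem~\ref{thm:main}.
They imply $\rho<\sqrt\rho<1$ and $3r<r_\rmp$. They also imply
$e/\varphi\le n$, and so $k\le m$.

Split $\bfV$ into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
Let $V_3$ be one half, and fix disjoint subsets $V_1,V_2$ of the other with
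\[
|V_1|=\lceil8(k+\log n)/\varphi\rceil,\qquad |V_2|=\lceil16m/\varphi\rceil .
\]
There is room, because each half has at least $n/3$ vertices and
$|V_1|\le|V_2|\le17m/\varphi\le n/6$. A \emph{seed} is a $k$-element subset of
$V_1$.

\subsection{The deficit and the truncated metric}
For $x,y\in M$ define
\[
g(x,y):=\rmp(0)-\rmp(\rmd(x,y)),\qquad
\delta(x,y):=\ell_\rmp\min\{\rmd(x,y),r_\rmp\}.
\]
Assumption~\ref{as:link} gives
\begin{align}
&0\le\delta(x,y)\le g(x,y)\le K &&\text{for all }x,y,\label{eq:lower}\\
&g(x,y)\le K\delta(x,y) &&\text{if }\delta(x,y)<\ell_\rmp r_\rmp,
\label{eq:upper}\\
&\delta(x,y)\le g(x,y)\le\rho &&\text{if }\rmd(x,y)\le3r.\label{eq:near}
\end{align}
As an argument of $g$ or $\delta$, a vertex $v$ stands for $X_v$, and a nonempty
vertex set stands for an average over its members. For example,
$\delta(S,T)=\frac1{|S||T|}\sum_{u\in S,v\in T}\delta(X_u,X_v)$. Since $\delta$
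is a metric on $M$, averaging its triangle inequality gives
\begin{equation}\label{eq:triangle}
\delta(R,T)\le\delta(R,S)+\delta(S,T),
\end{equation}
where each of $R,S,T$ is a point or a nonempty vertex set.

\subsection{Accurate pairs}
For disjoint nonempty $S,T\subseteq\bfV$ and $v\notin S$, set
\[
N(S,v):=\frac1{\sfs|S|}\sum_{u\in S}Z_{u,v},\qquad
N(S,T):=\frac1{|T|}\sum_{v\in T}N(S,v).
\]
Given $X$, the mean of $N(S,v)$ is $\rmp(0)-g(S,v)$. We write
$\eps_S(v):=|N(S,v)-\rmp(0)+g(S,v)|$ for the error.

\begin{defi}[Accurate pair]\label{def:accurate}
The ordered pair $(S,T)$ is \emph{accurate} if the average of $\eps_S(v)$ over
$v\in T$ is at most $2\rho$, and at most $\rho|T|$ vertices $v\in T$ have
$\eps_S(v)>\sqrt\rho$.
\end{defi}

In particular, an accurate pair satisfies
\begin{equation}\label{eq:mean}
|N(S,T)-\rmp(0)+g(S,T)|\le2\rho .
\end{equation}

\begin{lemma}[Concentration for one pair]\label{lem:conc}
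Fix disjoint nonempty $S,T\subseteq\bfV$. Given $X$, the pair $(S,T)$ fails to
be accurate with probability at most $(3e^{-9|S|/h})^{|T|}$.
\end{lemma}

\subsection{The good event}
Fix a maximal set $\cN\subseteq M$ whose points are at mutual distance at least
$2r$. The $r$-balls around these points are disjoint, so $|\cN|\le1/\varphi$.
By maximality, the $2r$-balls around them cover $M$.

\begin{lemma}[Good event]\label{lem:good}
The following event $\cE$ has probability at least $1-4/n$.
\begin{enumerate}
\item For each $x\in\cN$, the ball $B(x,r)$ contains the latent points of at
least $k$ vertices of $V_1$, at least $2m$ vertices of $V_2$, and at least
$\varphi n/6$ vertices of $V_3$.
\item The pair $(S,T)$ is accurate for every seed $S$ and every
$T\subseteq V_2$ with $|T|=m$.
\end{enumerate}
\end{lemma}

On $\cE$, choose for each $x\in\cN$ a seed $S_x$ whose latent points all lie in
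$B(x,r)$. The set $\cN$ and the seeds $S_x$ appear only in the analysis.

\section{Bipartite search and candidate seeds}\label{sec:search}

The first step estimates $\rmp(0)$ and attaches to each seed a subset of $V_2$.

\begin{defi}[Candidates]\label{def:candidate}
For a seed $S$, let $T_S$ consist of the $m$ vertices $v\in V_2$ with the
largest values of $N(S,v)$, ties being broken by a fixed order. Put
\[
\tau(S):=\min_{v\in T_S}N(S,v),\qquad \hp:=\max_S\tau(S).
\]
The seed $S$ is a \emph{candidate} if $\tau(S)\ge\hp-5\rho$.
\end{defi}

\begin{lemma}[Estimating $\rmp(0)$]\label{lem:p0}
On $\cE$, we have $|\hp-\rmp(0)|\le3\rho$, and every $S_x$ is a candidate.
\end{lemma}

\begin{proof}
By \eqref{eq:mean}, every seed satisfies
$\tau(S)\le N(S,T_S)\le\rmp(0)+2\rho$. For $x\in\cN$, choose a set $T$ of $m$
vertices of $V_2\setminus T_{S_x}$ with latent points in $B(x,r)$. The
definition of $T_{S_x}$, together with \eqref{eq:mean} and \eqref{eq:near},
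gives $\tau(S_x)\ge N(S_x,T)\ge\rmp(0)-3\rho$. Thus
$\rmp(0)-3\rho\le\tau(S_x)\le\hp\le\rmp(0)+2\rho$.
\end{proof}

Define the observed deficit $\widehat g(S,T):=\hp-N(S,T)$. On $\cE$, the lemma
and \eqref{eq:mean} show that
\begin{equation}\label{eq:ghat}
|\widehat g(S,T)-g(S,T)|\le5\rho\qquad\text{for every accurate pair }(S,T).
\end{equation}

The next lemma is the main step. It turns a bound on $\delta$ back into a bound
on $g$, with a constant that does not involve $r_\rmp$.

\begin{lemma}[From truncated distance to deficit]\label{lem:transfer}
On $\cE$, every candidate $S$ satisfies $\delta(S,T_S)\le10\rho$. Moreover, if
$y\in M$ and $\delta(y,S)\le91K\rho$, then
\[
g(y,T_S)\le K\bigl(\delta(y,S)+11\rho\bigr).
\]
\end{lemma}

\begin{proof}
Every $v\in T_S$ has $N(S,v)\ge\hp-5\rho\ge\rmp(0)-8\rho$, and therefore
\[
\delta(S,v)\le g(S,v)\le8\rho+\eps_S(v).
\]
The pair $(S,T_S)$ is accurate, so averaging over $v$ proves the first claim.
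By \eqref{eq:triangle},
\[
\delta(y,v)\le\delta(y,S)+8\rho+\eps_S(v)\qquad(v\in T_S).
\]
If $\eps_S(v)\le\sqrt\rho$, the right side is at most
$100K\sqrt\rho<\ell_\rmp r_\rmp$, so by \eqref{eq:upper} the deficit $g(y,v)$ is
at most $K$ times the right side. The other vertices form at most a $\rho$
fraction of $T_S$, and each has $g(y,v)\le K$. Averaging gives
$g(y,T_S)\le K(\delta(y,S)+8\rho+2\rho)+K\rho$.
\end{proof}

\section{Candidate nets from common witnesses}\label{sec:net}

There may be too many candidates for a union bound in the last step. We keep a
small subfamily that still reaches every part of $M$.

\begin{defi}[Witnesses]\label{def:witness}
A seed $R$ is a \emph{witness} for a candidate $S$ if
$\widehat g(R,T_S)\le30K\rho$. Scan the candidates in a fixed order, and select
each one that shares no witness with a candidate selected earlier. Let $\cF$ be
the selected family.
\end{defi}

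\begin{prop}[The selected family is small and covers $M$]\label{prop:net}
On $\cE$, we have $|\cF|\le1/\varphi$, and for each $x\in\cN$ there is
$S\in\cF$ such that
\[
g(y,T_S)\le102K^2\rho\qquad\text{for all }y\in B(x,2r).
\]
\end{prop}

\begin{proof}
\underline{Size.}
We show that every candidate $S$ has a witness of the form $S_x$. By
Lemma~\ref{lem:transfer}, some $v\in T_S$ has $\delta(S,v)\le10\rho$. Choose
$x\in\cN$ with $X_v\in B(x,2r)$. For each $u\in S_x$, \eqref{eq:near} and
\eqref{eq:triangle} give $\delta(u,S)\le11\rho$, and then
Lemma~\ref{lem:transfer} gives $g(u,T_S)\le22K\rho$. Averaging over $u$ and
using \eqref{eq:ghat}, we obtain $\widehat g(S_x,T_S)\le27K\rho$, so $S_x$ is a
witness for $S$. Distinct members of $\cF$ share no witness. Hence
$|\cF|\le|\cN|\le1/\varphi$.

\step{Covering}
If $R$ is a witness for a candidate $S$, then by \eqref{eq:triangle},
\eqref{eq:lower}, \eqref{eq:ghat} and Lemma~\ref{lem:transfer},
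\[
\delta(R,S)\le g(R,T_S)+\delta(T_S,S)\le30K\rho+5\rho+10\rho\le45K\rho .
\]
Fix $x\in\cN$. The seed $S_x$ is a candidate, and in particular it has a
witness. By the selection rule it shares a witness $R$ with some $S\in\cF$,
where $S=S_x$ if $S_x$ was selected. For $y\in B(x,2r)$,
\[
\delta(y,S)\le\delta(y,S_x)+\delta(S_x,R)+\delta(R,S)
\le\rho+90K\rho\le91K\rho .
\]
Lemma~\ref{lem:transfer} now gives
$g(y,T_S)\le K(91K+11)\rho\le102K^2\rho$.
\end{proof}

\section{One-round extraction by thresholding}\label{sec:extraction}

So far we have read only weights between $V_1$ and $V_2$. The weights between
$V_2$ and $V_3$ now determine the clusters
\[
W_S:=\{w\in V_3:\ \widehat g(T_S,\{w\})\le110K^2\rho\},\qquad S\in\cF .
\]

\begin{prop}[Clusters for one half]\label{prop:half}
With probability at least $1-5/n$, the event $\cE$ holds and:
\begin{enumerate}
\item $\rmd(X_w,X_{w'})\le690K^3r$ whenever $S\in\cF$ and $w,w'\in W_S$;
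\item each $v\in V_3$ lies in some $W_S$ with $|W_S|\ge\varphi n/6$.
\end{enumerate}
\end{prop}

\begin{proof}
Condition on $X$ and on the weights between $V_1$ and $V_2$. These determine
$\cE$, $\cF$ and the sets $T_S$, and the weights between $V_2$ and $V_3$ keep
their conditional law given $X$. On $\cE$ there are at most
$n/\varphi\le n^2$ pairs $(T_S,\{w\})$ with $S\in\cF$ and $w\in V_3$. By
Lemma~\ref{lem:conc}, each fails to be accurate with probability at most
$3e^{-9m/h}\le3n^{-9}$. So, with probability at least
$1-4/n-3n^{-7}\ge1-5/n$, the event $\cE$ holds and \eqref{eq:ghat} applies to
all these pairs. Assume that this is the case.

\step{Radius}
For $w,w'\in W_S$, \eqref{eq:triangle}, \eqref{eq:lower} and \eqref{eq:ghat}
give
\[
\delta(w,w')\le g(T_S,w)+g(T_S,w')\le230K^2\rho<\ell_\rmp r_\rmp .
\]
The truncation is therefore inactive, and
$\rmd(X_w,X_{w'})\le230K^2\rho/\ell_\rmp\le690K^3r$.

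\step{Size}
Given $v\in V_3$, choose $x\in\cN$ with $X_v\in B(x,2r)$, and take $S\in\cF$
from Proposition~\ref{prop:net}. By \eqref{eq:ghat}, the set $W_S$ contains
every $w\in V_3$ with $X_w\in B(x,2r)$. These vertices include $v$, and on
$\cE$ there are at least $\varphi n/6$ of them.
\end{proof}

Applying the proposition to both halves gives the main theorem.

\begin{theor}[Cluster extraction]\label{thm:main}
In the model of Section~\ref{sec:model} there are constants $c,C>0$, depending
only on $\ell_\rmp,L_\rmp,M_\rmp,\Ksg$, and a procedure with the following
property. Suppose that
\[
0<\sqrt r\le c\min\{1,r_\mu,r_\rmp\}
\qquad\text{and}\qquad
\sfs n\phi(r)r^2\ge C\log n .
\]
Then, with probability at least $1-10/n$, the procedure stops within time
\eqref{eq:time} and returns a number $\hp$ and sets $U_v\subseteq\bfV$,
$v\in\bfV$, such that $|\hp-\rmp(0)|\le Cr$ and
\[
v\in U_v,\qquad \{X_u:u\in U_v\}\subseteq B(X_v,Cr),\qquad
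|U_v|\ge\tfrac16\phi(r)n\qquad(v\in\bfV),
\]
with at most $2/\phi(r)$ distinct sets among the $U_v$.
\end{theor}

\begin{proof}
Since $\rho=3L_\rmp r$, the first two conditions in \eqref{eq:standing} hold
when $c$ is small. Then $h\le73\sigma/(\sfs\rho^2)$ and $m\le2h\log n$, so the
third holds when $C$ is large.

\step{Correctness}
Carry out the construction with each half of $\bfV$ in the role of $V_3$. For
$v\in V_3$, let $U_v$ be a largest set $W_S$ containing $v$, or $\{v\}$ if there
is none. Return either of the two values of $\hp$. With probability at least
$1-10/n$, the conclusion of Proposition~\ref{prop:half} holds for both halves,
and it gives the three properties of $U_v$ once $C>690K^3$. On the same event,
Lemma~\ref{lem:p0} gives $|\hp-\rmp(0)|\le9L_\rmp r$, and
Proposition~\ref{prop:net} bounds the number of distinct sets by $2/\varphi$.

\step{Running time}
Let $Q=\binom{|V_1|}{k}$ be the number of seeds, and put $t=\varphi/27$. Since
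$|V_1|\le9(k+\log n)/\varphi$, the binomial theorem gives
\[
Q\le t^{-k}(1+t)^{|V_1|}\le(27/\varphi)^ke^{(k+\log n)/3}
\le(40/\varphi)^kn^{1/3}.
\]
Computing and sorting the values $N(S,v)$, $v\in V_2$, costs $O(|V_2|^2)$ for
each seed. Tabulating the witnesses costs $O(Q^2m)$. Selecting $\cF$ costs
$O(Q^2)$ if we mark the witnesses of each candidate when it is selected. As
$h/\varphi\le(e/\varphi)^h\le e^k$, we have $|V_2|\le34e^k\log n$. These steps
therefore take time
\[
O\bigl(Q^2|V_2|^2\bigr)=O\bigl((40e/\varphi)^{2k}\,n^{2/3}\log^2n\bigr).
\]
Since $k=O(\log(e/\varphi)/(\sfs r^2))$, this is bounded by the first term of
\eqref{eq:time}. Forming the sets $W_S$ and choosing the $U_v$ costs
$O(|\cF|mn)=O(mn/\varphi)$, which is bounded by the second term.
\end{proof}

\begin{rem}[Comparison with the original statement]\label{rem:compare}
Theorem~9.4 of \cite{HJM} has the same range of $r$ and assumes
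$\sfs n\phi(r)r^2\ge C\Lambda\log n$ for a sufficiently large $\Lambda\ge1$,
which implies our hypothesis. It asserts radius and estimation error $O(r)$,
size at least $\phi(r)n/13$, at most $H$ distinct sets, and time
$Hn\Lambda\log n$, all with probability $1-o(1)$, where
\[
H=\exp\Bigl(\frac{C}{\sfs r^2}\log^2\frac{3}{r\phi(r)}\Bigr).
\]
Because $r,\sfs\le1$, we have $1\le\log(e/\varphi)\le\log(3/(r\varphi))$ and
$1/\varphi\le1/(\sfs\varphi r^2)\le(e/\varphi)^{1/(\sfs r^2)}$. After enlarging
the constant in $H$, it follows that $2/\varphi\le H$ and that \eqref{eq:time}
is at most $Hn\log n$. Thus Theorem~\ref{thm:main} implies the original
statement for every $\Lambda\ge1$.
\end{rem}

\begin{thebibliography}{HJM26b}

\bibitem[AKK99]{AKK}
S.~Arora, D.~Karger, and M.~Karpinski.
Polynomial time approximation schemes for dense instances of NP-hard problems.
\emph{J. Comput. System Sci.}, 58:193--210, 1999.

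\bibitem[CX14]{CX}
Y.~Chen and J.~Xu.
Statistical-computational tradeoffs in planted problems and submatrix
localization with a growing number of clusters and submatrices.
arXiv:1402.1267, 2014.

\bibitem[FLL26]{FLL}
C.~Fan, D.~Lee, and E.~Lee.
Pseudometric-weighted correlation clustering via spectral preclustering.
arXiv:2609.17403, 2026.

\bibitem[FMR25]{FMR}
C.~Fefferman, J.~Marty, and K.~Ren.
Recovering geodesic distances from noisy observations.
arXiv:2511.13025, 2025.

\bibitem[GGR98]{GGR}
O.~Goldreich, S.~Goldwasser, and D.~Ron.
Property testing and its connection to learning and approximation.
\emph{J. ACM}, 45:653--750, 1998.

\bibitem[HJM24]{HJM24}
H.~Huang, P.~Jiradilok, and E.~Mossel.
Reconstructing the geometry of random geometric graphs.
arXiv:2402.09591, 2024.

\bibitem[HJM25]{HJM25}
H.~Huang, P.~Jiradilok, and E.~Mossel.
Reconstructing Riemannian metrics from random geometric graphs.
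arXiv:2511.05434, 2025.

\bibitem[HJM26a]{HJM26}
H.~Huang, P.~Jiradilok, and E.~Mossel.
Denoising distances beyond the volumetric barrier.
arXiv:2604.00432, 2026.

\bibitem[HJM26b]{HJM}
H.~Huang, P.~Jiradilok, and E.~Mossel.
Denoising distances in metric measure spaces.
arXiv:2606.18301, 2026.

\bibitem[HS86]{HS}
D.~S. Hochbaum and D.~B. Shmoys.
A unified approach to approximation algorithms for bottleneck problems.
\emph{J. ACM}, 33:533--550, 1986.

\bibitem[LZ14]{LZ}
J.~Lei and L.~Zhu.
A generic sample splitting approach for refined community recovery in
stochastic block models.
arXiv:1411.1469, 2014.

\bibitem[MRS04]{MRS}
N.~Mishra, D.~Ron, and R.~Swaminathan.
A new conceptual clustering framework.
\emph{Machine Learning}, 56:115--151, 2004.

\bibitem[MU05]{MU}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
Cambridge University Press, 2005.

\end{thebibliography}

\appendix

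\section{Proofs of the probability estimates}\label{app:prob}

The one result we quote is Chernoff's bound \cite[Theorem~4.5]{MU}: a binomial
variable with mean $\nu$ is at most $\nu/2$ with probability at most
$e^{-\nu/8}$.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
All probabilities and expectations are conditional on $X$. Let
$\psi(t):=\min\{t,t^2\}$, an increasing bijection of $[0,\infty)$.

\step{One vertex}
Fix $u\in S$, $v\in T$ and $|\lambda|\le1$. Put $a=\rmp(\rmd(X_u,X_v))$,
$z=\lambda a+\Ksg^2\lambda^2/2$ and $\beta=M_\rmp+\Ksg^2/2$. Since
$|z|\le\beta|\lambda|$, the exponential series gives
\[
e^z-1\le z+\lambda^2(e^\beta-1-\beta)\le\lambda a+\sigma\lambda^2 .
\]
Hence $\E e^{\lambda Z_{u,v}}\le1+\sfs(e^z-1)
\le\exp(\sfs\lambda a+\sfs\sigma\lambda^2)$. Multiplying over $u\in S$ and
applying Markov's inequality with $\lambda=\pm\min\{t,1\}/(2\sigma)$, we obtain
\[
\Prob(\eps_S(v)\ge t)\le2\exp\Bigl(-\frac{\sfs|S|\psi(t)}{4\sigma}\Bigr)
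\qquad(t\ge0).
\]

\step{Summing over $T$}
Let $Y_v:=\sfs|S|\psi(\eps_S(v))/(8\sigma)$. Then
$\Prob(Y_v\ge y)\le2e^{-2y}$, and so
\[
\E e^{Y_v}=1+\int_0^\infty e^y\,\Prob(Y_v\ge y)\,dy\le3 .
\]
The variables $Y_v$, $v\in T$, depend on disjoint sets of weights and are
independent. Markov's inequality and the choice of $h$ give
\[
\Prob\Bigl(\sum_{v\in T}\psi(\eps_S(v))>\rho^2|T|\Bigr)
\le3^{|T|}\exp\Bigl(-\frac{\sfs\rho^2|S||T|}{8\sigma}\Bigr)
\le\bigl(3e^{-9|S|/h}\bigr)^{|T|}.
\]
Suppose that the sum is at most $\rho^2|T|$. As $\rho<1$, we have
$t\le\rho+\psi(t)/\rho$ for all $t\ge0$, so the average of $\eps_S$ over $T$ is
at most $2\rho$. Also $\psi(t)>\rho$ when $t>\sqrt\rho$, so at most $\rho|T|$
vertices have $\eps_S(v)>\sqrt\rho$. Thus $(S,T)$ is accurate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
\underline{Occupancy.}
For $x\in\cN$ and $i\in\{1,2,3\}$, the number of $v\in V_i$ with
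$X_v\in B(x,r)$ is binomial with mean at least
$\varphi|V_i|\ge8(k+\log n)$. It falls below $\varphi|V_i|/2$ with probability
at most $e^{-k}/n\le\varphi/n$. For $i=1,2,3$, the quantity $\varphi|V_i|/2$ is
at least $k$, $2m$ and $\varphi n/6$, respectively. Since $|\cN|\le1/\varphi$,
part~(1) fails with probability at most $3/n$.

\step{Accuracy}
As $k\log n\le m\lceil\log(e/\varphi)\rceil$, there are at most
$n^k\le(e^2/\varphi)^m$ seeds. There are at most
$(e|V_2|/m)^m\le(17e/\varphi)^m\le(e^4/\varphi)^m$ choices of $T$. By
Lemma~\ref{lem:conc}, part~(2) fails with probability at most
\[
\Bigl(\frac{e^6}{\varphi^2}\cdot3\Bigl(\frac\varphi e\Bigr)^9\Bigr)^m
\le(3e^{-3})^m\le e^{-m}\le\frac1n .\qedhere
\]
\end{proof}

\end{document}
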